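# Asymptotically Optimal Search for Smart Evaders in Disks and Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart evaders of speed at most $V_T$ start in a disk of radius $R_0$. They are to be found by a line sensor of length $2r$ whose center has speed at most $V_s$. We determine the shortest guaranteed search time, over all motions of the sensor, up to a change in $R_0$ that is a vanishing fraction of $r$ as $R_0/r\to\infty$. In particular, the critical velocity for completing the search is $\pi R_0V_T/r+o(V_T)$. The circular sweep of Francos and Bruckstein needs about twice this velocity, and their spiral sweeps exceed it by at least the order of $V_T$. The results extend to any fixed number of sensors. For a fixed convex initial region and $r\to0$, we also give explicit formulas for the leading terms of the critical velocity and of the optimal search time.

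## I. Introduction

A searcher looking for a static target only has to cover the region that contains it. A smart target knows the search plan and can return to ground that has already been covered. The set of its possible locations, called the evader region, therefore grows while it is being swept. One then asks how fast the searchers must be, and how long the search must take.

Such questions go back to the barrier patrols studied by Koopman [1]. Washburn [2] bounded the performance of channel patrols, and Boergens [3] recently found the widest corridor that one guard can protect, for a range of speed ratios. Corridor sweeps by teams were treated by Vincent and Rubin [4] and by Altshuler et al. [5]. In the open plane, McGee and Hedrick [6] combined spiral arcs with straight stretches to trap evaders with disk shaped sensors.

Francos and Bruckstein [7] studied the complete cleaning of a disk by a line sensor. They compared the rates of sweeping and of spreading to obtain the benchmark velocity $\pi R_0V_T/r$, and computed the duration of a circular sweep that works above $2\pi R_0V_T/r+V_T$. They later came much closer to the benchmark with spiral sweeps, for a single formation [8] and for swarms [9].

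We consider the scenario of [7], with a fixed number $n\ge1$ of formations. Each carries a closed segment of length $2r$ whose center moves with speed at most $V_s$. The segment may turn freely, and the sweepers choose their starting positions. An evader is any path of speed at most $V_T$ that starts in the initial region, which is a bounded set whose boundary has zero area. It is detected when it lies on a sensor. We denote by $T^*$ the infimum of the times by which some sweep process detects every evader, with $T^*=\infty$ if no process does. The critical velocity $V^*$ is the infimum of the $V_s$ for which $T^*<\infty$. All our results remain true if each sensor is a disk of radius $r$.

Put $V_{LB}=\pi R_0V_T/(nr)$, $a=nrV_s/(\pi V_T)$, and
$$
F_a(x)=\int_0^x\frac{s\,ds}{a-s}=a\ln\frac a{a-x}-x\quad(0\le x<a),\qquad F_a(x)=\infty\quad(x\ge a).
$$
Our main result is that there is a constant $C=C(n)$ such that, for a disk of radius $R_0\ge Cr$ and every $V_s$,
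$$
F_a\!\left(R_0-C\frac{r^2}{R_0}\ln\frac{R_0}r\right)\le V_TT^*\le F_a\!\left(R_0+Cr\sqrt{\frac r{R_0}}\right).\tag{1}
$$
For the same disks,
$$
-C\frac r{R_0}\ln\frac{R_0}r\le\frac{V^*-V_{LB}}{V_T}\le\frac43\sqrt{\frac r{R_0}}+C\frac r{R_0}.\tag{2}
$$
We then treat an arbitrary convex region in the limit of short sensors. There the circumference $2\pi R_0$ is replaced by an explicit length, which can be far from both the perimeter and the value suggested by the area.

To our knowledge, (1) is the first lower bound on the search time that holds for all sweep processes in this model. The upper bounds come from a process that we call the ramp sweep. The best spiral processes of [8], [9] end each lap with an inward advance of about $2r$ during which nothing is swept. A critical lap lasts about $2r/V_T$, so this advance costs about $V_T$ in velocity however large the disk is. The ramp sweep has no such idle motion. For $n=1$, $R_0=100$, $r=10$ and $V_T=1$, where $V_{LB}=31.42$, the required velocities are as follows.

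| Circular [7] | Drifting spiral [8] | Improved spiral [8] | Ramp sweep |
|---|---|---|---|
| 63.83 | 59.64 | about 33.4 | 31.97 |

Closely related is the control of moving sets of Bressan, Chiri and Salehi [10], where a prescribed area may be removed per unit time, anywhere along the boundary at once. The function $F_a$ gives the eradication time of a disk in that model. Bianchini, Bressan and Chiri [11] showed that for convex sets the optimal control acts where the curvature is largest. The reference sets of Section VII are of this form. Our contribution there is to prove that moving sensors attain the value of that model in the limit and cannot beat it, and to evaluate it in closed form.

Section II proves the universal lower bound. Section III describes the ramp pattern, and Sections IV and V derive its critical velocity and its duration. Section VI completes the search and proves (1) and (2). Section VII treats convex regions.

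Throughout, $B_s$ is the closed disk of radius $s$ about the origin, $|X|$ is area, $\operatorname{per}X$ is perimeter, and $e_\phi=(\cos\phi,\sin\phi)$. In proofs and lemmas we take $V_T=1$ and write $V=V_s$, $R=R_0$. In Sections II–VI, constants depend only on $n$.

## II. A Universal Bound on the Search Time

The comparison of rates in [7] lets the whole boundary of the evader region expand. However, the part of the boundary that rests on a sensor does not expand, and this affects the balance at order $V_T$. The following lemma keeps track of that part.

**Lemma 1.** *Suppose that a process detects by time $T$ all evaders starting in $K$, and let $r'>r$. Then there are polygonal paths $c_1,\dots,c_n$ of speed at most $V$, and open sets $G_t\subset K+B_t$ bounded by finitely many circular arcs, such that $|G_0|\ge|K|-4nr'^2$, $G_T=\emptyset$, and the following holds.*

*For almost every $t$, the boundary $\partial G_t$ splits into a free part $\Sigma$ and parts $\Gamma_i$ of the circles $|x-c_i(t)|=r'$. On $\Gamma_i$ the outer normal of $G_t$ is $-\nu_i$, where $\nu_i$ is the outer normal of the circle. If $w(t,x)$ is continuous, smooth in $x$ and piecewise smooth in $t$, then $\int_{G_t}w$ is absolutely continuous and*
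$$
\frac d{dt}\int_{G_t}w=\int_{G_t}\partial_tw+\int_\Sigma w-\sum_i\int_{\Gamma_i}w\,\dot c_i\cdot\nu_i.\tag{3}
$$

The proof is in Appendix A. We also use that, for every fixed vector $v$,
$$
\int_{\Gamma_i}v\cdot\nu_i\le2r'|v|,\tag{4}
$$
since the integral is largest when $\Gamma_i$ is a half circle.

**Theorem 1.** *There is $C=C(n)$ such that, for every initial region of area $\pi R_0^2$ with $R_0\ge Cr$, whatever its shape,*
$$
V_TT^*\ge F_a\!\left(R_0-C\frac{r^2}{R_0}\ln\frac{R_0}r\right).
$$

The proof builds on two known ideas. One is the proof of the isoperimetric inequality from the Ahlfors–Beurling estimate [12], [13]. The other is to measure the sensor's velocity relative to the fleeing evaders, as in Washburn's channel bound [2] (see also [3]). Here there is no fixed direction of flight. We take the direction from the logarithmic potential of the evader region itself, which makes the effect of the sensors nearly a total derivative.

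*Proof.* It suffices to prove the bound with any $r'>r$ in place of $r$, and then let $r'\downarrow r$. We take $r'$ as the unit of length, so that $a=nV/\pi$. We may assume $a\ge R/2$, because the bound at $a=R/2$ is infinite and lowering $V$ cannot help. Thus $R/V=O(1)$.

Suppose that a process succeeds by time $T$, and apply Lemma 1. Write $A=|G_t|=\pi\rho^2$, and let $L$ be the length of $\Sigma$. We have $R-O(1/R)\le\rho(0)\le R$. Let $t_1$ be the first time at which $\rho=1$, and let $t_0$ be the last earlier time at which $\rho=\rho(0)$. We work on $[t_0,t_1]$, where $1\le\rho\le R$.

*The free boundary.* Define
$$
\zeta(x)=\int_{G_t}\frac{x-y}{|x-y|^2}\,dy.
$$
Fix a unit vector $e$. Among sets of area $\pi\rho^2$, the integral of $(x-y)\cdot e/|x-y|^2$ is largest on a superlevel set of the integrand. This set is a disk of radius $\rho$ with $x$ on its boundary, and the integral over it is $\int_{-\pi/2}^{\pi/2}2\rho\cos^2\phi\,d\phi=\pi\rho$. Hence $|\zeta|\le\pi\rho$. By Gauss's theorem the flux of $\zeta$ out of $G_t$ is $2\pi A$. Therefore
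$$
\pi\rho L\ge2\pi^2\rho^2+\sum_i\int_{\Gamma_i}\zeta\cdot\nu_i.\tag{5}
$$

*The potential at a sensor.* Put
$$
\kappa(y)=\frac12\ln\frac{1+|y|^2}{R^4+|y|^2},\qquad W_i=\int_{G_t}\kappa(c_i-y)\,dy,\qquad\zeta_i=\int_{G_t}\nabla\kappa(c_i-y)\,dy.
$$
Since $-2\ln R\le\kappa\le0$, formula (3) gives
$$
\dot W_i=\dot c_i\cdot\zeta_i+O\big((L+V)\ln R\big).\tag{6}
$$
If $|x-c_i|=1$ and $d=|c_i-y|\ge2$, then
$$
\left|\frac{x-y}{|x-y|^2}-\nabla\kappa(c_i-y)\right|\le\frac1{d(d-1)}+\frac1{d(1+d^2)}+\frac d{R^4+d^2}\le\frac3{d^2}+\frac1{2R^2}.
$$
Integrate this difference over $G_t$. The range $2\le d\le R$ contributes $O(\ln R)$. The ranges $d<2$ and $d>R$ contribute $O(1)$, the latter because $A\le\pi R^2$. Hence $|\zeta-\zeta_i|=O(\ln R)$ on the $i$-th circle. In particular, $v_i=\zeta_i/(\pi\rho)$ satisfies
$$
\rho|v_i|^2/V=O\big((\rho+\ln^2R)/V\big)=O(1).
$$

*The balance of area.* Formula (3) with $w=1$, together with (4) and (5), yields
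$$
\rho\dot A\ge2\pi\rho^2-2\rho\sum_i|\dot c_i-v_i|-O(\ln R).
$$
Moreover,
$$
2|\dot c_i-v_i|\le V+\frac{|\dot c_i-v_i|^2}V\le2V-\frac{2\dot c_i\cdot v_i}V+\frac{|v_i|^2}V.
$$
We substitute this, use (6), and use $L\le\dot A+2nV$, which follows from (3) and (4). For some constant $C_1>0$ we obtain
$$
\rho\dot A-\frac2{\pi V}\sum_i\dot W_i+C_1\frac{\ln R}V\dot A\ge2\pi\rho(\rho-a)-O(\ln R).\tag{7}
$$
The left side is the derivative of
$$
\frac{2\pi}3u^3:=\frac{2\pi}3\rho^3-\frac2{\pi V}\sum_iW_i+C_1\frac{\ln R}VA.
$$
Here $0\le u^3-\rho^3=O(\rho^2\ln R/V)$, so $0\le u-\rho=O(\ln R/V)$. Consequently $u(u-a)\le\rho(\rho-a)+O(\ln R)$, and (7) becomes
$$
u^2\dot u\ge u(u-a)-E,\qquad E=C_2\ln R,
$$
for a constant $C_2\ge1$.

Put $z=u-E/u$, so that $u\dot u\ge z-a$. Whenever $0<z<a$,
$$
z\dot z=(1-E^2/u^4)\,u\dot u\ge z-a,\qquad\text{that is,}\qquad\frac d{dt}F_a(z)\ge-1.
$$
For large $R$ we have $z(t_0)\ge R-C\ln R/R$ and $z(t_1)\le0$. Thus $z$ crosses the interval $(0,z_0)$ for every $z_0<\min(a,R-C\ln R/R)$, and the crossing takes time at least $F_a(z_0)$. Taking the supremum over $z_0$ proves the theorem. ∎

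Apart from the logarithm, the correction term in Theorem 1 cannot be improved.

**Theorem 2.** *Let $n=1$ and $V_s\ge20V_T$. There are regions that can be cleaned completely and whose area is arbitrarily close to $\pi a^2+\pi r^2/3$.*

The proof is in Appendix B. These regions are not disks. They are cleaned at a velocity strictly below the value $V_{LB}$ of the disk of equal area, so an argument that uses only the initial area cannot give $V^*\ge V_{LB}$ exactly.

## III. The Ramp Search Pattern

We verify that evaders cannot escape by means of the following principle.

**Lemma 2.** *Let $Z\subset[0,\Delta]\times\mathbb R^2$. Suppose that each point $(t,x)$ that is not on a sensor has a neighborhood in which $Z$ is empty, is everything, or is given by $f(x)\le t$ with $f$ 1-Lipschitz. Then an evader that starts in $Z$ stays in $Z$ as long as it is undetected.*

*Proof.* Otherwise, let $t^*$ be the infimum of the times at which the undetected evader $x(t)$ is outside $Z$. Near $t^*$, its membership in $Z$ is either constant or decided by the sign of the continuous nonincreasing function $f(x(t))-t$. In both cases it is in $Z$ at $t^*$ and shortly afterwards, a contradiction. ∎

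In Sections III–V we take $r=1$ and put $U=\sqrt{V^2-1}$ and $\lambda=2\pi/n$. For $b\ge2$ let $\beta=\beta(b)=\arccos(1-2/b)$. Fix $b_*\ge2$ with $\beta(b_*)<\lambda$, taking $b_*=2$ when $n=1$.

A lap has a parameter $b\ge b_*$. We describe it for the sensor that works in the sector of polar angles $0\le\psi\le\lambda$. The other sensors perform rotated copies of this motion. For $n=1$ the sector is the plane cut along a half line.

Let $P=be_0$ and $Q=(b-2)e_\beta$. The segment $PQ$, which we call the ramp, is tangent to $B_{b-2}$ at $Q$ and has length $b\sin\beta$. Let $H_b$ be the convex hull of $B_{b-2}$ and $P$. On the sector define
$$
d_b(x)=\begin{cases}\operatorname{dist}(x,H_b),&0\le\psi\le\beta,\\(|x|-b+2)_+,&\beta\le\psi\le\lambda.\end{cases}
$$
The part of the sector where $d_b>0$ is covered exactly once by three consecutive families of rays:

1. the rays from $P$ with directions $e_\phi$, $0\le\phi\le\beta$;
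2. the rays from the points of $PQ$ with direction $e_\beta$;
3. the rays from $(b-2)e_\phi$ with directions $e_\phi$, $\beta\le\phi\le\lambda$.

On each ray, $d_b$ is the distance from the start of the ray.

At time $t$ of the lap, the sensor occupies the part $t\le d_b\le t+2$ of one of these rays, denoted by $\Lambda_t$. The ray runs through the three families in order, at the rate for which the sensor's center has velocity $U$ across the ray. Its velocity along the ray is $1$, so its speed is $V$. The sensor thus pivots, moves straight along the ramp, and then follows the spiral used in [6], [8], [9].

Let $\Delta$ be the duration of the lap, and put $b'=b-2+\Delta$. The sensor starts on the radial segment $b\le|x|\le b+2$ and ends on the radial segment $b'\le|x|\le b'+2$. It is then in position for a lap with parameter $b'$ in the next sector.

Let $Z(b)$ be the union of the $n$ rotated copies of $\{d_b\le2\}$. It contains $B_b$.

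**Lemma 3.** *Suppose that all undetected evaders are in $Z(b)$ at the start of the lap. At its end they are in the rotated copies of $\{d_b\le\Delta\}$. These lie in $B_{b'+2}$, and they lie in $Z(b')$ if $b_*\le b'\le b$.*

*Proof.* In each sector, let $\Phi_t$ equal $d_b$ on the rays already passed and $(d_b-2)_+$ elsewhere. For $0<t<\Delta$, the two sides of an edge between sectors both give it the value $(|x|-b)_+$. We use this value on the edges at $t=0$ and $t=\Delta$ as well. We check that Lemma 2 applies to $Z=\{\Phi_t(x)\le t\}$.

Take $(t,x)$ off the sensors. If $x$ is on none of the $n$ closed rays $\Lambda_t$, then near $(t,x)$ the function $\Phi$ does not depend on time. It is continuous and piecewise 1-Lipschitz there, hence 1-Lipschitz.

If $x\in\Lambda_t$, then $d_b(x)<t$ or $d_b(x)>t+2$. Since $d_b-2\le\Phi\le d_b$, the nearby points of the sector are all in $Z$ in the first case and all outside $Z$ in the second. Such an $x$ lies on an edge only if $t\in\{0,\Delta\}$ or $d_b(x)=0$. In these cases the nearby values of $\Phi$ across the edge are close to $(|x|-b)_+$. This number is below $t$ in the first case and above $t$ in the second, as required.

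An undetected evader in $Z(b)$ has $\Phi_0=0$. By Lemma 2 it has $\Phi_\Delta\le\Delta$ at the end of the lap, which is the first assertion.

For $\psi\ge\beta$, the condition $d_b\le\Delta$ means $|x|\le b'$. For $\psi\le\beta$, it means that $x$ belongs to
$$
H_b+B_\Delta=\operatorname{conv}\big(B_{b'}\cup(be_0+B_\Delta)\big)\subset B_{b'+2}.
$$
If $b_*\le b'\le b$, then $be_0+B_\Delta\subset b'e_0+B_2$, so this set lies in $H_{b'}+B_2$. Since also $\beta(b)\le\beta(b')$, the last assertion follows. ∎

## IV. Shrinking the Evader Region & the Critical Velocity

The ramp sweep starts with $b=R$ and repeats laps as long as the parameter is at least $b_*$.

**Theorem 3.** *Let the initial region be a disk, with $\alpha=R_0/r$. Assume that $\alpha\ge6$ if $n=1$, and that $\alpha$ is sufficiently large if $n\ge2$. If*
$$
V_s>V_c:=V_T\sqrt{1+\left(\frac{\pi\alpha}n+\frac{4(1+2/\alpha)}{3\sqrt{\alpha-1}}\right)^2},\tag{8}
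$$
*then after finitely many laps all undetected evaders are within distance $(b_*+2)r$ of the center.*

*Proof.* During the pivot, the sensor's center is at distance $1+t$ from $P$. Hence $\dot\phi=U/(1+t)$, and the pivot lasts $e^{\beta/U}-1$. The straight part lasts $b\sin\beta/U$. On the spiral, the center is at distance $b-1+t$ from the origin, and this distance grows by the factor $e^{(\lambda-\beta)/U}$. Therefore
$$
b'+1=\left(b-2+e^{\beta/U}+\frac{b\sin\beta}U\right)e^{(\lambda-\beta)/U}.\tag{9}
$$
Put $h=\lambda/U$ and $\delta=b\sin\beta-(b-2)\beta$. Since $1+\beta/U\le e^{\beta/U}$, equation (9) gives
$$
b'+1\le(b-1+\delta/U)\,e^h.\tag{10}
$$
Furthermore,
$$
\delta=\int_0^2\arccos\left(1-\frac ub\right)du=\int_0^22\arctan\sqrt{\frac u{2b-u}}\,du\le\frac8{3\sqrt{b-1}}.
$$
Define
$$
\bar a=\coth\frac h2\ge\frac2h=\frac{nU}\pi,\qquad\varepsilon(b)=\frac{4n(1+h)}{3\pi\sqrt{b-1}}.
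$$
Then $\bar a+1=(\bar a-1)e^h$ and $\delta/U\le\frac h{1+h}\varepsilon(b)\le(1-e^{-h})\varepsilon(b)$. Substitution in (10) yields
$$
b-b'\ge(e^h-1)\big(\bar a-b-\varepsilon(b)\big).\tag{11}
$$

Condition (8) implies $h\le2/R$ and $\bar a>R+\varepsilon(R)$. The assumption on $\alpha$ gives $b_*+\varepsilon(b_*)\le R$. As $b+\varepsilon(b)$ is convex, the right side of (11) has a positive lower bound on $[b_*,R]$. Thus the parameter decreases in every lap and eventually falls below $b_*$. Lemma 3 completes the proof. ∎

## V. The Ramp Sweep Process Analysis

**Theorem 4.** *In units with $r=V_T=1$, there is $C_0=C_0(n)$ such that, if $R\ge C_0$ and $a\ge R+C_0/\sqrt R$, the ramp sweep brings all undetected evaders into $B_{b_*+2}$ in time at most*
$$
F_{\bar a}(R)+O\!\left(\frac{\sqrt R}{\bar a-R}\right).\tag{12}
$$

*Proof.* Since $V-U\le1/V$, we have $\bar a\ge a-\eta$ with $\eta=n/(\pi V)=O(1/R)$. For large $C_0$ it follows that $h\le1$, and that $\bar a\ge b+2\varepsilon(b)$ at $b=b_*$ and at $b=R$. By convexity this holds on all of $[b_*,R]$.

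Let $R=b_0>b_1>\dots>b_N>0$ be the successive parameters, where $b_N$ is the first one below $b_*$. Write $g_k=\bar a-b_k$ and $\varepsilon_k=\varepsilon(b_k)$. For $k<N$ we have $\varepsilon_k\le g_k/2$, and (11) gives
$$
g_{k+1}\ge\left(1+\frac h2\right)g_k,\qquad\ln\frac{g_{k+1}}{g_k}\ge h+\ln\left(1-\frac{h\varepsilon_k}{g_k}\right)\ge h-\frac{2h\varepsilon_k}{g_k}.\tag{13}
$$
Lap $k$ lasts $2+b_{k+1}-b_k$. Summing the second inequality in (13) and using $2/h\le\bar a$, we bound the total time by
$$
2N+b_N-R\le\bar a\ln\frac{g_N}{g_0}+b_N-R+4\sum_{k<N}\frac{\varepsilon_k}{g_k}=F_{\bar a}(R)-F_{\bar a}(b_N)+4\sum_{k<N}\frac{\varepsilon_k}{g_k}.
$$

We split the last sum in two. If $b_k\le\bar a/2$, then $g_k\ge1/h$, so by (13) the lap lowers the parameter by at least $1/2$. Over these laps $\sum\varepsilon_k=O(\sqrt R)$, while $g_k\ge g_0$.

If $b_k>\bar a/2$, then $b_k>R/2$ and $1/h<R$. Over these laps $\varepsilon_k=O(1/\sqrt R)$, and (13) gives $\sum1/g_k\le(1+2/h)/g_0=O(R/g_0)$. Both parts of the sum are therefore $O(\sqrt R/g_0)$. ∎

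## VI. The End Game

A small region can be cleaned by parallel passes with a slight overlap. We allow general $r$ in the next lemma, since it is used again in Section VII.

**Lemma 4.** *Let $M=2rV$, and let $S$ be a compact convex set of diameter at most $\ell$, where $r\le\ell<M/8$. One sensor, whose center starts at a suitable point within distance $r$ of $S$, can detect by translations alone every evader that stays in $S$, in time at most*
$$
\frac{|S|+30r\ell}{M-8\ell}.
$$

*Proof.* Choose coordinates in which the sensor is vertical and the lowest point of $S$ has height $0$. Put $\sigma=4\ell/V$ and $w=2r-2\sigma=(M-8\ell)/V$. Use the heights $y_j=r+(j-1)w$, stopping when $y_j+r$ reaches the top of $S$. Let $J_j$ be the projection of $S\cap\{|y-y_j|\le r\}$ on the horizontal axis. In pass $j$ the center traverses $J_j$ at height $y_j$, and successive passes have opposite directions. A pass together with the transfer that precedes it takes time at most $\sigma$.

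We claim that an undetected evader has height at least $y_j-r$ throughout pass $j$. This is clear for $j=1$. If it holds for $j$, the evader must exceed the height $y_j+r$ during that pass, since otherwise the sensor meets it by the intermediate value theorem. Throughout the next pass its height is then at least $y_j+r-2\sigma=y_{j+1}-r$. In the last pass it cannot exceed $y_j+r$, so it is detected.

The rectangles $J_j\times[y_j-w/2,y_j+w/2]$ have disjoint interiors and lie in $S+B_{2r}$, whose area is at most $|S|+6\pi r\ell$. Hence the passes take time at most $(|S|+6\pi r\ell)/(wV)$. By convexity, the left endpoints of the $J_j$ have total variation at most $2\ell$, and so do the right endpoints. The total vertical motion is at most $\ell$. The transfers therefore take time at most $5\ell/V=10r\ell/M$. ∎

**Theorem 5.** *Let the initial region be a disk of radius $R_0$.*

*(i) Under the assumptions of Theorem 3, the ramp sweep followed by an end game detects every evader.*

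*(ii) There is $C=C(n)$ such that, for $R_0\ge Cr$, the bounds (1) hold for every $V_s$, and the bounds (2) hold.*

*Proof.* Take $r=1$. If $R$ is large, then so is $V$. After the last lap, one sensor applies Lemma 4 to $B_{b_*+3}$. Including the approach, this takes time $O(1/V)\le1$. No evader can leave $B_{b_*+3}$ in that time, so all are detected.

For $n=1$ and any $R\ge6$ we use a different ending. In the lap that would take the parameter below $2$, lower the speed so that $b'=2$. This is possible because (9) is continuous in $U$ and tends to infinity as $U\to0$. Then perform a lap with $b=2$ at full speed. Here $\delta=2$ and $U>6\pi$, so (10) gives $\Delta=b'<0.55$. By Lemma 3 the undetected evaders are within distance $0.55$ of the segment $[0,2]\times\{0\}$.

The sensor now moves its center from $(1+\Delta,0)$ to $(3,0)$ while turning vertical, and then translates to $(-1,0)$. This takes less than $6/V<0.32$. Meanwhile the evaders stay in $[-1,3]\times[-1,1]$, which the sensor crosses completely. This proves (i).

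The lower bounds in (ii) follow from Theorem 1. The upper bound in (2) follows from (i) by expanding (8). For the upper bound in (1) we may assume $a\ge R+C_0/\sqrt R$, since otherwise that bound is infinite for $C\ge C_0$. As $\bar a=O(V)$, the end game time $O(1/V)$ is absorbed by the error term in (12). With $\eta$ as in the proof of Theorem 4,
$$
F_{\bar a}(R)\le\int_0^R\frac{s\,ds}{a-\eta-s}\le F_a(R+\eta).
$$
On $[R+\eta,a)$ we have $F_a'\ge R/(\bar a-R)$. Increasing the argument of $F_a$ by a further $O(1/\sqrt R)$ therefore covers the error term in (12). ∎

For example, if $V_s=\gamma V_{LB}$ with fixed $\gamma>1$, then as $R_0/r\to\infty$,
$$
T^*=\frac{R_0}{V_T}\left(\gamma\ln\frac\gamma{\gamma-1}-1\right)+O_\gamma\!\left(\frac r{V_T}\sqrt{\frac r{R_0}}\right).
$$
The ramp sweep makes on the order of $R_0/r$ laps, and no process finishes earlier by more than a vanishing fraction of the duration of the first lap.

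## VII. Convex Evader Regions

Let $K$ be a compact convex set with inradius $\bar s>0$, and let $K_s=\{x:x+B_s\subset K\}$ be its inner parallel sets. Define
$$
q(s)=\operatorname{per}K_s-2\pi(\bar s-s),\qquad\mathcal R_K(M)=\int_0^{\bar s}e^{q(s)/M}\,ds.
$$
Since $K_s$ contains a disk of radius $\bar s-s$, we have $q\ge0$, so $\mathcal R_K$ is nonincreasing. Let $M_K$ be the unique positive solution of
$$
M=2\pi\mathcal R_K(M).\tag{14}
$$
For $M>M_K$ put
$$
T_K(M)=\frac M{2\pi}\ln\frac M{M-2\pi\mathcal R_K(M)}-\bar s.
$$

**Theorem 6.** *Fix $K$, $n$ and $M>0$, and let $r\to0$ with $V_s=MV_T/(2nr)$. If $M<M_K$, then $T^*=\infty$ for all small $r$. If $M>M_K$, then $V_TT^*\to T_K(M)$. Consequently*
$$
V^*=(1+o(1))\frac{M_KV_T}{2nr}.
$$

For a polygon of perimeter $p$ circumscribed about a circle, such as a triangle or a square, $q(s)=(p-2\pi\bar s)(1-s/\bar s)$. Equation (14) then gives the logarithmic mean
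$$
M_K=\frac{p-2\pi\bar s}{\ln p-\ln(2\pi\bar s)}.
$$
For the set of points within distance $1$ of a segment of length $\ell$, equation (14) reads $M=2\pi e^{2\ell/M}$, so $M_K\sim2\ell/\ln\ell$ as $\ell\to\infty$. The perimeter has order $\ell$, and the area bound $2\sqrt{\pi|K|}$ has order $\sqrt\ell$. Neither gives the critical velocity within a constant factor.

We first reduce the theorem to polygons. With the origin inside $K$, choose a convex polygon $K'$ without parallel sides such that $K\subset K'\subset(1+\epsilon)K$. Then $K_s\subset K'_s\subset(1+\epsilon)K_{s/(1+\epsilon)}$. Monotonicity of the perimeter and dominated convergence give $\mathcal R_{K'}\to\mathcal R_K$ as $\epsilon\to0$. The same holds for $K'/(1+\epsilon)\subset K$. Since $T^*$ is monotone in the region, we may assume that $K$ is itself such a polygon.

Then $K_{\bar s}$ is a single point, which we take as the origin, and $q(\bar s)=0$. The function $q$ is piecewise linear, with $q'=2\pi-2\sum_j\tan(\theta_j/2)<0$, where the $\theta_j$ are the exterior angles of $K_s$.

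Given $M$ and $s_0\in[0,\bar s)$, we define reference sets $\Omega_t$ in two phases. In the first phase, solve
$$
\rho'(s)=1-q'(s)\rho(s)/M,\qquad\rho(s_0)=s_0.
$$
The time $t=\rho(s)-s$ increases strictly with $s$, and we set $\Omega_t=K_s+B_{s+t}$. Since $(\rho e^{q/M})'=e^{q/M}$, this phase ends with a disk of radius
$$
\rho(\bar s)=s_0e^{q(s_0)/M}+\int_{s_0}^{\bar s}e^{q(s)/M}\,ds.
$$
In the second phase, $\Omega_t$ is a disk about the origin whose radius obeys $\dot\rho=1-M/(2\pi\rho)$. The family shrinks to a point at the possibly infinite time
$$
\rho(\bar s)-\bar s+F_{M/2\pi}\big(\rho(\bar s)\big).\tag{15}
$$
For $s_0=0$ and $M>M_K$, this time equals $T_K(M)$.

**Lemma 5.** *The reference sets have the following properties.*

*(a) $\Omega_{t'}\subset\Omega_t+B_{t'-t}$ for $t'\ge t$.*

*(b) $\frac d{dt}|\Omega_t|=\operatorname{per}\Omega_t-M$.*

*(c) If $t>0$, and $G\subset K+B_t$ is bounded by finitely many arcs and has $|G|\ge|\Omega_t|$, then $\operatorname{per}G\ge\operatorname{per}\Omega_t$.*

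Part (c) is a case of the constrained isoperimetric theorem of Stredulinsky and Ziemer [14]. We include a short proof.

*Proof.* In the second phase, (a) and (b) are immediate and (c) is the isoperimetric inequality. Consider the first phase. Part (a) follows from $K_{s'}+B_{s'-s}\subset K_s$. With $p=\operatorname{per}K_s$, Steiner's formulas give $|\Omega_t|=|K_s|+p\rho+\pi\rho^2$ and $\operatorname{per}\Omega_t=p+2\pi\rho$. Since $d|K_s|/ds=-p$,
$$
\frac d{ds}|\Omega_t|=q'\rho+(p+2\pi\rho)\frac{dt}{ds}=(\operatorname{per}\Omega_t-M)\frac{dt}{ds},
$$
which is (b).

For (c), put $f(x)=\max_{0\le u\le\rho}(ux-\pi u^2)$ for $x\ge0$. This function is strictly increasing and convex, with $f(0)=0$, and so it is superadditive. If $X$ is compact and convex and $X_u\ne\emptyset$, then $X_u+B_u\subset X$ gives $\operatorname{per}X_u\le\operatorname{per}X-2\pi u$. Integrating in $u$ yields
$$
|X|\le|X_\rho|+f(\operatorname{per}X).
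$$
Replace the components of $G$ by their closed convex hulls, and repeatedly replace two hulls that meet by the hull of their union. The total perimeter does not increase. We end with disjoint convex subsets of $K+B_t$ that cover $G$. Their inner parallel sets at distance $\rho$ are disjoint subsets of $(K+B_t)_\rho=K_s$. Thus $|G|\le|K_s|+f(\operatorname{per}G)$. Equality holds for $\Omega_t$, and (c) follows. ∎

*Proof of Theorem 6.* Take $M'>M$ and $s_0>0$, and use the reference sets for these parameters. The corners of $\Omega_0$ are rounded, so $|\Omega_0|<|K|$. Suppose that a process succeeds by time $T$. Apply Lemma 1 with a fixed ratio $r'/r\in(1,M'/M)$. For small $r$ we have $|G_0|>|\Omega_0|$, and by (3) and (4),
$$
\frac d{dt}|G_t|\ge\operatorname{per}G_t-2\pi nr'-2nr'V\ge\operatorname{per}G_t-M'.
$$
By Lemma 5(b) and (c), the difference $|G_t|-|\Omega_t|$ cannot decrease while it is positive. Since $G_T=\emptyset$, the time $T$ is at least (15), evaluated at $M'$ and $s_0$.

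If $M<M_K$, this time is infinite for $M'$ close to $M$ and $s_0$ small. If $M>M_K$, it tends to $T_K(M)$ as $M'\downarrow M$ and $s_0\downarrow0$. This proves the lower bounds. A process with $\limsup T^*\le T_K(M)$ is constructed in Appendix C. ∎

## VIII. Conclusions

For a large disk and a fixed number of formations, we determined the critical velocity of the search task up to $o(V_T)$. We also determined the optimal search time up to a change of $o(r)$ in the radius. The lower bounds hold for all motions of the sensors, and the upper bounds are attained by an explicit process. For convex regions and short sensors we found the leading terms of both quantities.

The exact order of $V^*-V_{LB}$ for the disk is not settled by (2), and neither is its sign. For general convex regions we have not obtained a rate of convergence.

## Appendix A

*Proof of Lemma 1.* Divide $[0,T]$ into equal steps $\tau$ with $(V+1)\tau<r'-r$. Let $c_i$ interpolate linearly the positions of the $i$-th center at the times $k\tau$. Let $D(t)$ be the union of the closed disks of radius $r'$ about the points $c_i(t)$. Choose a finite union of open disks $K'\subset K$ with $|K'|\ge|K|-(4-\pi)nr'^2$. Define
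$$
G_0=K'\setminus D(0),\qquad G_t=(G_{k\tau}+B_{t-k\tau})\setminus D(t)\quad\text{for }k\tau<t\le(k+1)\tau.
$$
These open sets lie in $K+B_t$ and are bounded by finitely many circular arcs, and $G_0$ has the required area.

If $G_T$ were nonempty, there would be points $x_k\in G_{k\tau}$ with $|x_{k+1}-x_k|\le\tau$. Their linear interpolation would be an evader whose distance from every true center stays at least $r'-(V+1)\tau>r$. It would never be detected. Hence $G_T=\emptyset$.

The set $\{(t,x):x\in G_t\}$ is semialgebraic, so its lateral boundary is a finite union of smooth surfaces, curves and points. Each surface lies either on $\{\operatorname{dist}(x,G_{k\tau})=t-k\tau\}$ or on one of the moving circles. The outward normal velocity is $1$ in the first case and $-\dot c_i\cdot\nu_i$ in the second. If a surface lies on several circles, we assign it to one of them. The sets $G_t$ have no jump in measure at the times $k\tau$, because $\partial G_{k\tau}$ has zero area. The divergence theorem in space-time now gives (3) in integrated form. ∎

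## Appendix B

*Proof of Theorem 2.* We use the classical fact that an involute of a circle is a rigidly rotating wavefront [15]. Take $r=1$ and $U=\sqrt{V^2-1}$. Every point outside $B_{1/\pi}$ has a representation
$$
x=\ell e_\phi-\tfrac1\pi e_{\phi+\pi/2},\qquad\ell>0,
$$
which is unique with $\phi$ taken modulo $2\pi$. Since
$$
dx=e_\phi\,d(\ell+\phi/\pi)+\ell e_{\phi+\pi/2}\,d\phi,
$$
each branch of $\ell+\phi/\pi$ has gradient of length one, and the area element is $\ell\,d\ell\,d\phi$.

Choose $m_0$ with $4<m_0<U/\pi$. Place the sensor on $\{\phi=\theta(t),\ |\ell-m(t)|\le1\}$, where
$$
\theta(0)=0,\qquad m+\theta/\pi=m_0+t,\qquad m\dot\theta=U.
$$
Its center has speed $V$. Since $\dot m=1-U/(\pi m)$, the value $m$ decreases to $4$ in finite time.

Let $Z_t$ consist of $B_{1/\pi}$ and the points with $\theta-2\pi\le\phi\le\theta$ and $\ell\le m-1+(\theta-\phi)/\pi$. The last inequality is equivalent to $\ell+\phi/\pi-m_0+1\le t$. Across the half line $\phi=\theta$, the bound on $\ell$ jumps from $m-1$ to $m+1$, and the sensor covers this jump exactly. By Lemma 2, undetected evaders that start in $Z_0$ remain in $Z_t$.

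When $m=4$ they lie in $B_{5.02}$. The sensor reaches a starting position of the ramp sweep for $B_6$ in time less than $0.2$, and at that moment the evaders are still in $B_6$. For $\alpha=6$, formula (8) gives $V_c<20$, so Theorem 5(i) completes the search. Finally,
$$
|Z_0|=\frac1\pi+\frac12\int_0^{2\pi}\left(m_0-1+\frac u\pi\right)^2du=\frac1\pi+\pi m_0^2+\frac\pi3.
$$
As $m_0\uparrow U/\pi$, this tends to $V^2/\pi+\pi/3=\pi a^2+\pi/3$. ∎

## Appendix C

*Proof of the upper bound in Theorem 6.* We place the sensors end to end and translate them as one sensor of length $2nr$. The process keeps the evaders in a convex set close to $\Omega_t$ by repeatedly cutting off small caps.

*Parameters.* Fix $M_K<M'<M''<M$, and use the reference sets for $M'$ and $s_0=0$. Fix a small $\epsilon>0$. Let $T_1<T_2$ be the times in the second phase at which the radius is $\epsilon$ and $\epsilon/2$. Choose $D$ such that $B_{\epsilon/2}\subset\Omega_t\subset B_{D-1}$ for $t\le T_2$, and put $\xi=\min\{\epsilon,1,(M''-M')/(4\pi)\}$.

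For a compact convex set $X\supset\Omega_t$, call $|X|-|\Omega_t|$ its excess. There are $\eta,\xi'>0$, independent of $t\le T_2$, with two properties.

- An excess of at most $2\eta$ implies $X\subset\Omega_t+B_\xi$. Indeed, if $v\in X$ has distance $\xi$ from $\Omega_t$, then $X\setminus\Omega_t$ contains the disk $v+\frac\xi{4D}(B_{\epsilon/2}-v)$, whose area is fixed.
- An excess greater than $\eta$ implies $X\not\subset\Omega_t+B_{\xi'}$. This follows from Steiner's formula.

Below we choose a small $\mu>0$, and then take $r$ small in terms of $\mu$. Implied constants do not depend on $\mu$, $r$, $t$ or $X$.

*Rounds.* At the start of each round, at a time $t<T_1$, we have a compact convex set $X\supset\Omega_t$ that contains all undetected evaders and has excess at most $2\eta$. Initially $X=K$. If the excess is at most $\eta$, the sensor waits for a fixed time $\tau_0$, and $X$ is replaced by $X+B_{\tau_0}$. For small $\tau_0$ the stated properties persist, by Lemma 5(a) and (b).

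Suppose now that the excess is greater than $\eta$. Then there is a unit vector $u$ with $\max_Xx\cdot u\ge\max_{\Omega_t}x\cdot u+\xi'$. Put $L=D^2/\xi'$ and $z=-Lu$. For $x\in B_D$,
$$
L+x\cdot u\le|x-z|\le L+x\cdot u+\xi'/2.
$$
Let $v$ be a point of $X$ farthest from $z$, and let $e=(v-z)/|v-z|$. The last inequalities show that
$$
\Omega_t\subset\{x\cdot e\le v\cdot e-\xi'/2\}.\tag{16}
$$

Consider the cap $S_0=X\cap\{x\cdot e\ge v\cdot e-\mu\}$. It lies in a cap of height $\mu$ of the disk with center $z$ and radius $|v-z|$. Hence its diameter is $O(\sqrt\mu)$ and its area is $O(\mu^{3/2})$. It contains $v+\frac\mu{2D}(X-v)$, and therefore a disk of radius $\iota=\mu\epsilon/(4D)$.

The round is given the duration $\tau=|S_0|/M''$, so that $\pi\iota^2/M''\le\tau=O(\mu^{3/2})$. The sensor applies Lemma 4 to
$$
S=(X+B_\tau)\cap\{x\cdot e\ge v\cdot e-\mu-\tau\}.
$$
This set lies in the image of $S_0$ under the dilation by $1+\tau/\iota=1+O(\sqrt\mu)$ about the center of that disk. The approach and the passes together therefore take time at most
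$$
\big(1+O(\sqrt\mu)\big)\frac{|S_0|}M+O(r),
$$
which is at most $\tau$ when $\mu$ and then $r$ are small. The sensor waits for the rest of the round.

An evader that ends the round with $x\cdot e\ge v\cdot e-\mu$ has been in $S$ throughout it, and is detected. We may thus replace $X$ by
$$
X'=(X+B_\tau)\cap\{x\cdot e\le v\cdot e-\mu\}.
$$
For small $\mu$ we have $\mu+\tau\le\xi'/2$, so (16) and Lemma 5(a) give $X'\supset\Omega_{t+\tau}$. Moreover,
$$
|X'|-|X|\le\tau\operatorname{per}X+\pi\tau^2-|S_0|\le\tau\big(\operatorname{per}\Omega_t+2\pi\xi+\pi\tau-M''\big).
$$
By Lemma 5(b), $|\Omega_{t+\tau}|-|\Omega_t|=\tau(\operatorname{per}\Omega_t-M'+o(1))$, uniformly as $\mu\to0$. Since $2\pi\xi\le(M''-M')/2$, the excess does not increase.

*Termination.* The durations of the rounds are bounded below, and they can be made less than $T_2-T_1$. Hence some round ends at a time in $[T_1,T_2]$. All undetected evaders then lie in $B_{2\epsilon}$. We apply Lemma 4 to $B_{3\epsilon}$. With the approach, this takes time at most $9\pi\epsilon^2/(M-48\epsilon)+O(r)$, which is at most $\epsilon$ for small $\epsilon$ and $r$. No evader leaves $B_{3\epsilon}$ in this time, so all are detected.

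Thus $\limsup_{r\to0}T^*\le T_K(M')+\epsilon$. Letting $\epsilon\downarrow0$ and $M'\uparrow M$ completes the proof. ∎
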